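# The size of saturation points for three-way contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that integer 2-marginals of an $r\times s\times t$ table, $r\le s\le t$, admit a nonnegative real table but no nonnegative integer one. How many observations must be added to repair them? We show that $3rs$ observations always suffice, however large $t$ is. This is sharp up to a factor $O(\log r)$, and up to a constant factor for long tables. If a single table has to repair all such marginals, then it gives a *saturation point*, and its least sample size is a multi-dimensional Frobenius number. For $n\times n\times n$ tables we show that this number lies between $cn^2/\log n$ and $9n^2$. In general, as $r\to\infty$, it is $r^{1+o(1)}s$ if and only if $t=r^{o(1)}s$. Thus in long tables it is polynomially more expensive to fill all holes at once than to fill any one of them.

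*Key words and phrases:* contingency tables, discrepancy, Frobenius problem, holes, induced matchings, saturation points, semigroup

## 1 Introduction

Let $A$ be the matrix which sends an $r\times s\times t$ table to its three 2-marginals. We are concerned with the system

$$Ax=b,\qquad x\ge 0. \tag{1}$$

An integer vector $b$ is a *hole* if (1) has a real solution but no integer solution. The marginals $a$ of a nonnegative integer table *fill* the hole $b$ if (1) has an integer solution with right-hand side $a+b$. If $a$ fills every hole, it is a *saturation point*.

Takemura and Yoshida [19] formulated the multi-dimensional Frobenius problem as the search for minimal saturation points. They also showed that $3\times4\times7$ and larger tables have infinitely many holes. For a numerical semigroup the least saturation point is the Frobenius number plus one, which suggests the following question.

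**Problem 1.1.** Find the least sample size of a saturation point for $r\times s\times t$ tables.

One can also let the added table depend on the hole.

**Problem 1.2.** Find the least number of observations with which each hole can be filled.

In 1986, Vlach [21] gave a hole of format $3\times4\times6$. In 1994, Irving and Jerrum [13] proved that integer feasibility of (1) is NP-complete. De Loera and Onn [7] later showed that every bounded integer program can be written in the form (1) with $r=3$, so holes can be very complicated. The formats without holes were classified by Ohsugi and Hibi [18] and Bruns et al. [6].

Saturation points were studied further in [20], and algorithms for holes and minimal saturation points are given in [11, 16]. These papers do not estimate the size of saturation points in terms of the format. For a general matrix, saturation points can be obtained from bounds on the diagonal Frobenius number [1, 3, 8]. Those bounds are exponential in the number of rows or involve the minors of $A$, which grow exponentially for three-way tables.

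In graph theory, $b$ is a tripartite multigraph and an integer solution of (1) is a decomposition into triangles. For simple graphs on $n$ vertices, Haxell and Rödl [10] proved that the fractional and integer triangle packing numbers differ by $o(n^2)$. Balogh et al. [4] give examples where the difference is $n^{2-o(1)}$. In our setting the multiplicities are unbounded and the parts have unequal sizes.

In Section 2 we state the main result, Theorem 2.3. Section 3 proves the upper bounds. Section 4 constructs holes which are hard to fill. Section 5 shows that saturation points of long tables are larger still, and completes the proof. Section 6 discusses time complexity and what remains open.

## 2 Notation and the main theorem

Let $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. For a table $x=(x_{ijk})$, a subscript $+$ denotes summation, so that $Ax=(x_{ij+},x_{i+k},x_{+jk})$. The $r\times s$ matrix $X_k=(x_{ijk})_{i,j}$ is the $k$-th *layer* of $x$. The *sample size* of $x$, and of $b=Ax$, is $|x|=|b|=x_{+++}$. We regard a nonnegative integer table as a multiset of *observations*. As in [19], we write

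$$\begin{aligned}
Q&=A\,\mathbb N^{rst},\\
Q_{\rm sat}&=A\,\mathbb R_+^{rst}\cap A\,\mathbb Z^{rst},\\
H&=Q_{\rm sat}\setminus Q=\text{holes},\\
S&=\{a\in Q: a+Q_{\rm sat}\subset Q\}=\text{saturation points}.
\end{aligned}$$

These agree with the definitions in Section 1 by the following standard fact.

**Lemma 2.1.** *If $x$ is a real table and $Ax$ is integral, then $Ax\in A\,\mathbb Z^{rst}$.*

*Proof.* The tables $(e_i-e_1)\otimes(e_j-e_1)\otimes(e_k-e_1)$ have zero marginals. Subtracting multiples of them, we may assume $x_{ijk}=0$ for $i,j,k\ge2$. Then every entry with exactly one index equal to $1$ is a marginal. The entries with two, and then three, indices equal to $1$ are differences of a marginal and entries already known to be integers. ∎

**Definition 2.2.** Let

$$\sigma(r,s,t)=\min_{a\in S}|a|,\qquad
\delta(r,s,t)=\max_{b\in Q_{\rm sat}}\ \min\{|a|: a\in Q,\ a+b\in Q\}.$$

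Clearly $\delta\le\sigma$. A point attaining $\sigma$ is minimal in all three senses of [19].

We always order the sides so that $r\le s\le t$. There are no holes when $r\le2$ or $r=s=3$ (see [19, Section 5]). Hence the following theorem covers all but finitely many formats with holes.

**Theorem 2.3.** *Let $3\le r\le s\le t$, $s\ge4$ and $t\ge6$.*

1. $\displaystyle \frac{rs}{576\log_2 r}\le\delta(r,s,t)\le 3rs.$
2. $\displaystyle \delta(r,s,t)\le\sigma(r,s,t)\le\min\{3r(2s+t),\ 11r^{3/2}s\}.$
3. *For every $\varepsilon>0$ there is $c=c(\varepsilon)>0$ such that $t\ge r^\varepsilon s$ implies*
$$\delta(r,s,t)\ge c\,rs\qquad\text{and}\qquad\sigma(r,s,t)\ge c\,r^{1+c}s .$$

The proof is completed in Section 5. The next corollary is immediate.

**Corollary 2.4.** *Along any sequence of formats with $r\to\infty$ we have $\delta=r^{1+o(1)}s$. Moreover, $\sigma=r^{1+o(1)}s$ if and only if $t=r^{o(1)}s$.*

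**Example 2.5.** For $n\times n\times n$ tables with $n\ge6$,
$$\frac{n^2}{576\log_2n}\le\delta\le\sigma\le9n^2 .$$
For $n\times n\times n^2$ tables, $\delta=\Theta(n^2)$, while $cn^{2+c}\le\sigma\le 11n^{5/2}$ for an absolute constant $c>0$.

**Example 2.6.** Each of the infinitely many holes of $3\times4\times t$ tables can be filled with at most $36$ observations. By Proposition 3.5, a single $3\times 4$ layer with all entries $18$ fills all of them, for every $t$.

## 3 Construction of small saturation points

We begin with an explicit saturation point supported on two sides of the table. The rounding step is the method of Beck and Fiala [5], with one family of equations kept exact as in [15].

**Proposition 3.1.** *For all $i$, put $z_{i11}=3s$, $z_{ij1}=3$ for $j\ge2$, and $z_{i1k}=3$ for $k\ge2$. Let the other entries of $z$ be zero. Then $Az\in S$ and $|z|\le3r(2s+t)$.*

*Proof.* Let $b=Ax\in Q_{\rm sat}$ with $x\ge0$. Starting from $y=x$, we move the non-integer entries of $y$, keeping $\lfloor x\rfloor\le y\le\lceil x\rceil$.

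Suppose that $N>0$ entries are non-integers. We preserve every sum $y_{+jk}$, and every sum $y_{ij+}$ or $y_{i+k}$ which has at least five non-integer terms. A sum $y_{+jk}$ is an integer, so it cannot have exactly one non-integer term. We therefore impose at most $N/2+2N/5<N$ equations on the non-integer entries, and we can move until another entry becomes an integer.

At the end $y$ is a nonnegative integer table with $y_{+jk}=x_{+jk}$. Any other marginal changes only after it has at most four non-integer terms, so it changes by less than $4$. Thus the integers
$$p_{ij}=x_{ij+}-y_{ij+},\qquad q_{ik}=x_{i+k}-y_{i+k}$$
have absolute value at most $3$. They satisfy $p_{+j}=q_{+k}=0$ and $p_{i+}=q_{i+}$.

Define a table $e$ by
$$e_{ij1}=p_{ij}\ \ (j\ge2),\qquad e_{i1k}=q_{ik}\ \ (k\ge2),\qquad e_{i11}=q_{i1}-\sum_{j\ge2}p_{ij},$$
with all other entries zero. Then $e_{ij+}=p_{ij}$, $e_{i+k}=q_{ik}$ and $e_{+jk}=0$, so $Ae=b-Ay$. Also $e\ge-z$. Hence $y+e+z$ is a nonnegative integer table with marginals $b+Az$. ∎

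To obtain bounds independent of $t$, we round each layer without changing its row and column sums.

**Lemma 3.2.** *Let $b=Ax\in Q_{\rm sat}$ and $W\in\mathbb N^{r\times s}$. Suppose that $Y_k\in\mathbb N^{r\times s}$ has the same row and column sums as $X_k$ for each $k$, and that $\sum_kY_k\le\sum_kX_k+W$. Let $z$ have first layer $W$ and all other layers zero. Then $b+Az\in Q$.*

*Proof.* The matrix $W+\sum X_k-\sum Y_k$ is nonnegative and integral, and has the row and column sums of $W$. Add it to $Y_1$. ∎

We identify a subgraph of the complete bipartite graph $K_{r,s}$ with its $r\times s$ zero-one matrix. The next lemma is the binary rounding argument of Lovász, Spencer and Vesztergombi [17], adapted to layers.

**Lemma 3.3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^{r\times s}$. Suppose that for every finite list of cycles $C_l$ in $K_{r,s}$ there are matchings $P_l$ in $K_{r,s}$, each covering exactly the vertices of $C_l$, such that*
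$$\Big\|\sum_lP_l-\tfrac12\sum_lC_l\Big\|\le\kappa .$$
*Then for any nonnegative real matrices $X_1,\dots,X_t$ with integer row and column sums, there are $Y_k\in\mathbb N^{r\times s}$ with the same sums such that $\|\sum Y_k-\sum X_k\|\le2\kappa$.*

*Proof.* Two-way transportation polytopes with integer marginals have integer vertices, so their dyadic points are dense. There are only finitely many candidates for $(Y_k)$. It therefore suffices to treat matrices with entries in $2^{-p}\mathbb Z$ for some $p\ge1$.

The odd entries of $2^pX_k$ form a graph with even degrees, which is an edge-disjoint union of cycles. Apply the hypothesis to the list of all these cycles, for all $k$. In each layer replace $2^{-p}C_l$ by $2^{1-p}P_l$.

The new layers are nonnegative, have the same row and column sums, and have entries in $2^{1-p}\mathbb Z$. Their sum has moved by at most $2^{1-p}\kappa$. Repeating this gives a total error of at most $\sum_{p\ge1}2^{1-p}\kappa=2\kappa$. ∎

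We now use the Hobby–Rice theorem [12], which underlies necklace splitting. It states that for $d$ integrable real functions $f_1,\dots,f_d$ on an interval, there is a function $\varphi$ with values $\pm1$ and at most $d$ sign changes such that $\int\varphi f_i=0$ for all $i$.

**Proposition 3.4.** *Every hole can be filled with at most $3rs$ observations, all in the first layer.*

*Proof.* Put $d=rs$. We verify the hypothesis of Lemma 3.3 for the entrywise $\ell_1$ norm with $\kappa=3d$.

Write the edges of a cycle as $(i_a,j_a)$ and $(i_{a+1},j_a)$, with cyclic indices. To its column $j_a$ attach the matrix with entry $1$ at $(i_a,j_a)$, entry $-1$ at $(i_{a+1},j_a)$, and zeros elsewhere. List these matrices in order, cycle after cycle, as $V_1,\dots,V_M$.

Apply the Hobby–Rice theorem to the $d$ entries of the step function equal to $V_a$ on $(a-1,a)$. The numbers $\varphi_a=\int_{a-1}^a\varphi$ satisfy $\sum\varphi_aV_a=0$, and all but at most $d$ of them are $\pm1$. Let $\chi_a=1$ if $\varphi_a\ge0$, and $\chi_a=-1$ otherwise. Then
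$$\Big\|\sum_a\chi_aV_a\Big\|_1\le2d .$$
Since $\varphi$ takes the value $\chi_a$ on part of $(a-1,a)$, the sequence $(\chi_a)$ has at most $d$ sign changes.

In each cycle, join the column $j_a$ to $i_a$ if its sign is $+$, and to $i_{a+1}$ otherwise. The resulting matrices $P_l'$ satisfy
$$\sum P_l'-\tfrac12\sum C_l=\tfrac12\sum\chi_aV_a,$$
which has norm at most $d$.

The row $i_{a+1}$ is used twice if the signs of $j_a,j_{a+1}$ are $(-,+)$, is unused if they are $(+,-)$, and is used once otherwise. Within a cycle there are equally many rows of the first two kinds. Their common number is at most the number of sign changes in that cycle's part of the list. Move one edge from each doubly used row to an unused row of the same cycle, keeping its column. This takes at most $d$ moves in total and produces matchings $P_l$ with error at most $d+2d$.

Now let $b=Ax$ be a hole, with $x\ge0$. Lemma 3.3 gives $\|\sum Y_k-\sum X_k\|_1\le6rs$. This difference is an integer matrix whose entries sum to zero, so its positive part $W$ has total at most $3rs$. Apply Lemma 3.2. ∎

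The next bound uses the recent solution of the Komlós problem by Guo, Fang and Lu [9, Theorem 1.1]; see also [14]. It states that any finite family of vectors of Euclidean norm at most $1$ has a signed sum of $\ell_\infty$ norm less than $3\sqrt{2\pi}$. It is not needed elsewhere.

**Proposition 3.5.** *The table whose first layer is constantly $\lfloor6\sqrt{\pi r}\rfloor$, and whose other layers are zero, gives a saturation point. In particular $\sigma\le11r^{3/2}s$.*

*Proof.* A cycle $C_l$ has at most $2r$ edges and is the sum of two matchings $M_l^+$ and $M_l^-$. Choose signs with
$$\Big\|\sum_l\chi_l(M_l^+-M_l^-)\Big\|_\infty\le3\sqrt{2\pi}\sqrt{2r}=6\sqrt{\pi r}.$$
With $P_l=M_l^{\chi_l}$, Lemma 3.3 applies with $\kappa=3\sqrt{\pi r}$. For $Ax\in Q_{\rm sat}$ the resulting error $\sum Y_k-\sum X_k$ is integral, so Lemma 3.2 finishes the proof. ∎

## 4 Holes which are hard to fill

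In this section we view $b\in Q_{\rm sat}$ as a tripartite multigraph whose vertices are the levels of the three factors. Observations are then triangles. Define the *deficiency*
$${\rm def}(b)=|b|-\max\{|y|:y\in\mathbb N^{rst},\ Ay\le b\}.$$
A hole has deficiency at least $1$.

Deficiency is additive over edge-disjoint multigraphs, provided that every triangle of their union lies in one of them. This holds in particular if they share only levels of the first factor.

**Lemma 4.1.** *For every $b\in Q_{\rm sat}$ we have $\delta\ge{\rm def}(b)/2$.*

*Proof.* Suppose that $a\in Q$ and $a+b=Ay$ with $y\in\mathbb N^{rst}$. The entries of $Ay-b$ are nonnegative and sum to $3|a|$. Deleting at most $3|a|$ observations from $y$ therefore gives $y'$ with $Ay'\le b$. Thus $|y'|\ge|b|-2|a|$. ∎

The following hole is built from the de Bruijn shift graph. Its triangles are arranged in many strips of odd length.

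**Lemma 4.2.** *Let $g\ge3$ and $n=3\cdot2^g$. There is a hole of format $n\times n\times n$ with deficiency at least $n^2/(72\log_2n)$.*

*Proof.* Take the vertex set $\mathbb Z_9\times\{0,1\}^g$, where $(a,u)$ is a level of the factor $a\bmod3$. Let $b$ have the following edges:

- a *light* edge of multiplicity $1$ from $(a,u)$ to $(a+1,v)$ whenever $v_g=u_1$;
- a *heavy* edge of multiplicity $2^{g-3}$ from $(a,u)$ to $(a+2,w)$ whenever $(w_1,\dots,w_{g-1})=(u_2,\dots,u_g)$.

Three numbers from $\{\pm1,\pm2\}$ sum to zero modulo $9$ only if they are $\pm(1,1,-2)$ in some order. So the triangles are exactly the triples $(a,u),(a+1,v),(a+2,w)$ with
$$v_g=u_1,\qquad w=(u_2,\dots,u_g,v_1).$$
A heavy edge lies in $2^{g-2}$ triangles. A light edge lies in two, once as the first light edge and once as the second. Giving weight $1/2$ to every triangle shows that $b\in Q_{\rm sat}$.

Let $\tau$ send the first light edge $(a,u,v)$ of a triangle to the second one, $(a+1,v,w)$. Put $\ell=2g-1$, and encode $(a,u,v)$ by $a$ and the word $u_1\cdots u_gv_1\cdots v_{g-1}$ of length $\ell$. The word of its image is $v_1\cdots v_{g-1}u_1\cdots u_g$, a cyclic rotation. Hence $\tau^{9\ell}$ is the identity.

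The $9\cdot2^\ell$ light edges therefore fall into at least $2^\ell/\ell$ orbits, each of odd size. Every triangle uses two light edges from one orbit. So any packing of triangles misses a light edge in every orbit. Since $|b|$ is half the number of light edges,
$${\rm def}(b)\ge\frac{2^\ell}{2\ell}=\frac{n^2}{36\ell}\ge\frac{n^2}{72\log_2n}.\qquad∎$$

**Proposition 4.3.** *Under the assumptions of Theorem 2.3, $\delta\ge rs/(576\log_2r)$.*

*Proof.* If $r\ge24$, choose $n=3\cdot2^g$ with $r/2<n\le r$. Take $\lfloor s/n\rfloor\ge s/(2n)$ copies of the hole in Lemma 4.2, sharing only the levels of the first factor. The deficiency is at least $rs/(288\log_2r)$.

If $r<24$, take in the same way $\min\{\lfloor s/4\rfloor,\lfloor t/6\rfloor\}\ge s/12$ copies of Vlach's $3\times4\times6$ hole. The deficiency is at least $s/12\ge rs/288$. In both cases apply Lemma 4.1. ∎

For long tables we use the graphs of Alon, Moitra and Sudakov [2, Theorem 2.6]. They show that for every $\varepsilon>0$ there are an integer $C\ge2$ and $\eta'>0$ with the following property. For all large even $p$, some graph on $N_0=C^p$ vertices misses at most $N_0^{2-\eta'}$ edges, and its edges can be partitioned into at most $N_0^{1+\varepsilon}$ induced matchings. We need a rectangular form of this result.

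**Lemma 4.4.** *For every $\varepsilon>0$ there is $\eta\in(0,1]$ such that the following holds for all large $N$ and all $N'\ge N$. There are disjoint sets $E,F\subset[N]\times[N']$ with*
$$|E|\ge\eta NN',\qquad|F|\le N^{1-\eta}N',$$
*and a partition of $E$ into at most $N^\varepsilon N'$ classes, such that $(x,y')\in F$ whenever $(x,y)$ and $(x',y')$ are distinct members of one class.*

*Proof.* Take the graph above with the largest admissible $N_0\le N$, so that $N_0\ge N/C^2$. Let $E$ consist of the ordered pairs of adjacent vertices, and $F$ of all other ordered pairs, including the diagonal. A class consists of both orientations of the edges of one induced matching. Place $\lfloor N'/N\rfloor$ copies of this configuration on disjoint sets of columns, and choose $\eta$ small enough. ∎

Since $E$ and $F$ are disjoint, each class is an induced matching of the bipartite graph $E$.

**Proposition 4.5.** *For every $\varepsilon>0$ there is $c>0$ such that $\delta\ge c\,rs$ whenever $r$ is large and $t\ge r^\varepsilon s$.*

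*Proof.* Apply Lemma 4.4 with $\varepsilon/2$, $N=\lfloor r/4\rfloor$ and $N'=\lfloor s/4\rfloor$. For each $(x,y)\in E$, lying in the class $M$, place a copy of Vlach's hole on the levels
$$\{x\}\times[3],\qquad\{y\}\times[4],\qquad\{M\}\times[6].$$
For large $r$ these levels fit into the format. The copies are edge-disjoint because the classes are matchings. Every triangle lies in one copy because the matchings are induced. The deficiency is thus at least $|E|\ge\eta NN'$, and Lemma 4.1 applies. ∎

## 5 Saturation points of long tables

We now construct a hole that can be filled cheaply only through a very small set of cells or layers. A saturation point must also fill every permuted copy of this hole, which forces it to be large. We first need a standard discrepancy estimate.

**Lemma 5.1.** *Let $\ell=128m$. There is an $\ell\times m$ matrix $G=(g_{a\omega})$ with entries $\pm1$ such that $\|G\chi\|_1\ge\ell\sqrt m/16$ for all $\chi\in\{\pm1\}^m$.*

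*Proof.* Choose $G$ uniformly at random and fix $\chi$. The entries of $G\chi$ are independent, with second moment $m$ and fourth moment at most $3m^2$. By the Paley–Zygmund inequality, each has absolute value at least $\sqrt m/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $\ell/8$ entries are this large with probability at most $e^{-\ell/128}=e^{-m}$. A union bound over the $2^m$ vectors $\chi$ completes the proof. ∎

**Proposition 5.2.** *For every $\varepsilon>0$ there is $\theta>0$ such that $\sigma\ge r^{1+\theta/3}s$ whenever $r$ is large and $t\ge r^\varepsilon s$.*

*Proof.* We may assume $\varepsilon\le1$. Let $\eta$ be given by Lemma 4.4 for $\varepsilon/8$, and put
$$\theta=\frac{\eta\varepsilon}{40},\quad m=\lfloor r^\theta\rfloor,\quad\ell=128m,\quad n=\lfloor r^{\varepsilon/8}\rfloor,\quad N=\Big\lfloor\frac r{n\ell}\Big\rfloor,\quad N'=\Big\lfloor\frac s{n\ell}\Big\rfloor .$$
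All estimates below are for large $r$. In particular $N\ge n$ and $\ell n^{\varepsilon/8}=o(n)$.

Take $E_0,F_0\subset[n]\times[n]$ and $E_1,F_1\subset[N]\times[N']$ from Lemma 4.4. Take $G$ from Lemma 5.1, with its rows indexed by $\mathbb Z_\ell$.

*Step 1: the marginals.* Split each class of $E_0$ into groups of $2\ell$ elements, discarding the remainder. The set $\Gamma$ of groups satisfies $\eta n^2/(4\ell)\le|\Gamma|\le n^2$. Label the elements of $\gamma\in\Gamma$ as $(u_{\gamma,a,\pm},v_{\gamma,a,\pm})$, where $a\in\mathbb Z_\ell$.

We use rows $(x,u,a)\in[N]\times[n]\times\mathbb Z_\ell$ and columns $(y,v,a)\in[N']\times[n]\times\mathbb Z_\ell$. In this proof a *cell* is a pair consisting of a row and a column.

A *block* is a pair $\beta=((x,y),\gamma)\in E_1\times\Gamma$. It has $2\ell$ *light cells*
$$\big((x,u_{\gamma,a,\pm},a),\ (y,v_{\gamma,a,\pm},a)\big),$$
and different blocks have different light cells. Let $B$ be the number of blocks and $\Lambda$ the set of all light cells. Then
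$$|\Lambda|=2\ell B,\qquad B=|E_1||\Gamma|\ge\frac{\eta^2rs}{16\ell^3}.$$

For $\omega\in[m]$, let $C_{\beta,\omega}$ be the cycle with rows and columns
$$i_a=(x,u_{\gamma,a,g_{a\omega}},a),\qquad j_a=(y,v_{\gamma,a,g_{a\omega}},a),\qquad a\in\mathbb Z_\ell .$$
Its edges are the light cells $(i_a,j_a)$ and the *links* $(i_{a+1},j_a)$.

For each class $M$ of $E_1$, each $\gamma\in\Gamma$ and each $\omega\in[m]$, form the layer
$$\tfrac12\sum_{e\in M}C_{(e,\gamma),\omega}.$$
Its cycles are vertex-disjoint, so its row and column sums are $0$ or $1$. The set $T$ of these layers satisfies
$$|T|\le N^{\varepsilon/8}N'n^2m\le r^{\varepsilon/2}s .$$

Let $w$ be the sum of these layers. Add one more layer $\lceil w\rceil-w$, which also has integer row and column sums. Complete the table with zeros to the format $r\times s\times t$, and let $b$ be its marginals. Then $b\in Q_{\rm sat}$, and its $(i,j)$-marginal is $\lceil w\rceil\le w+\frac12$.

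*Step 2: links and chords are rare.* Let $D$ be the set of cells $((x,u,a),(y,v,a'))$ with $(x,y)\in F_1$ or $(u,v)\in F_0$. It contains all links and no light cell, and $|D|\le2rs\,n^{-\eta}$.

A *chord* of a layer in $T$ is a cell whose row and column both lie on cycles of that layer, but which is not an edge of those cycles. We claim that every chord lies in $D$ and has $w=0$.

- If its row and column lie on different cycles, then $(x,y)\in F_1$. Every edge of every cycle has $(x,y)\in E_1$, so $w=0$ there.
- If they lie on the same cycle, then $a-a'\notin\{0,1\}$, and so $(u,v)\in F_0$. Every edge of every cycle has $a-a'\in\{0,1\}$, so again $w=0$.

Both $|D|/(rs)$ and $|T|/t$ are $O(r^{-5\theta})$, while $B/(rs)$ is at least a positive constant times $r^{-3\theta}$. Hence
$$2m\Big(\frac{|D|}{rs}+\frac{|T|}t\Big)\le\frac B{rs}. \tag{2}$$

*Step 3: the cost of filling $b$.* Suppose that $b+Az=Az'$ for nonnegative integer tables $z,z'$. Let $z(\Lambda)$ and $z(D)$ be the sums of $z_{ij+}$ over $\Lambda$ and $D$. Let $z(T)$ be the number of observations of $z$ in the layers of $T$. We will prove that
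$$z(\Lambda)+2\ell m\,\big(z(D)+z(T)\big)\ge\frac{B\ell\sqrt m}{256}. \tag{3}$$

Call a cycle *intact* if, within its layer, $z$ has no observation in its rows or columns, and every observation of $z'$ in its rows or columns lies on one of its edges. On an intact cycle, $z'$ is either the matching of light cells or the matching of links.

A cycle can fail to be intact only because of an observation of one of the following kinds.

- An observation of $z$ in a layer of $T$. There are $z(T)$ of these, and each affects at most two cycles.
- An observation of $z'$ on a chord of its layer. There are at most $z(D)$ of these by Step 2, and each affects at most two cycles.
- An observation of $z'$ in a layer of $T$ whose row or column lies on no cycle of that layer. In such a row or column the layers of $z'$ and $z$ have equal sums. So there are at most $2z(T)$ of these, and each affects at most one cycle.

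Call a block *good* if all its $m$ cycles are intact. The number $B'$ of other blocks satisfies
$$B'\le4z(T)+2z(D). \tag{4}$$

For a good block $\beta$, put $\chi_\omega=1$ if $z'$ uses the light cells of $C_{\beta,\omega}$, and $\chi_\omega=-1$ if it uses the links. Let $p_\beta=\sum_\omega\chi_\omega$. At the light cell $(i,j)$ of $\beta$ with label $(a,\pm)$,
$$z_{ij+}=z'_{ij+}-\lceil w_{ij}\rceil\ \ge\ \frac12\sum_{\omega:\,g_{a\omega}=\pm1}\chi_\omega-\frac12\ =\ \frac{p_\beta\pm(G\chi)_a}4-\frac12 .$$
For each $a$ choose the sign that makes $\pm(G\chi)_a$ nonnegative, and sum over $a$ and over the good blocks. Lemma 5.1 and $\sqrt m\ge64$ give
$$z(\Lambda)\ge(B-B')\frac{\ell\sqrt m}{128}+\frac\ell4\sum_{\beta\text{ good}}p_\beta. \tag{5}$$

A good block places $\ell(m-p_\beta)/2$ observations of $z'$ on links, which lie in $D$. The sum of $\lceil w\rceil$ over $D$ is at most $B\ell m/2+|D|/2$. Therefore
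$$z(D)\ge-\frac\ell2\sum_{\beta\text{ good}}p_\beta-\frac{B'\ell m}2-\frac{|D|}2. \tag{6}$$

Adding half of (6) to (5) cancels the terms $p_\beta$ and gives
$$z(\Lambda)+\tfrac12z(D)\ge\frac{B\ell\sqrt m}{128}-\frac{B'\ell m}2-\frac{|D|}4 .$$
Now (3) follows from (4) and from $|D|\le B$, which is a consequence of (2).

*Step 4: averaging.* Take a nonnegative integer table of sample size $\sigma$ whose marginals lie in $S$. Let $z$ be obtained from it by permuting the levels of the three factors independently and uniformly at random. Since $S$ is invariant under these permutations, (3) holds for every outcome. Taking expectations and using (2),
$$\frac{B\ell\sqrt m}{256}\le\sigma\left(\frac{2\ell B}{rs}+2\ell m\Big(\frac{|D|}{rs}+\frac{|T|}t\Big)\right)\le\frac{3\ell B}{rs}\,\sigma .$$
Thus $\sigma\ge rs\sqrt m/768\ge r^{1+\theta/3}s$. ∎

*Proof of Theorem 2.3.* Statement 1 follows from Propositions 3.4 and 4.3. Statement 2 follows from Propositions 3.1 and 3.5. For $r$ large in terms of $\varepsilon$, statement 3 follows from Propositions 4.5 and 5.2. For the remaining bounded values of $r$ it follows from statement 1 and $\delta\le\sigma$, after decreasing $c$. ∎

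## 6 Time complexity

Deciding whether $b\in Q$ is NP-complete [13]. After the saturation point of Proposition 3.1 has been added, a table is easy to find, even when $r$, $s$ and $t$ are part of the input.

**Proposition 6.1.** *Let $z$ be as in Proposition 3.1. Given $b\in Q_{\rm sat}$, a nonnegative integer table with marginals $b+Az$ can be computed in polynomial time.*

*Proof.* Find $x$ by linear programming and follow the proof of Proposition 3.1. At each step, pass to a vertex of the polytope defined by the preserved sums, the entries already fixed, and the bounds $\lfloor x\rfloor\le y\le\lceil x\rceil$. Its defining data are integers of polynomial size. The vertex has at most $N/2+2N/5<N$ non-integer entries, so at most $rst$ steps are needed. ∎

Proposition 3.4 rests on a topological theorem, and we do not claim an efficient algorithm for it.

Theorem 2.3 also leaves two quantitative questions open. We do not know whether $\sigma(n,n,n)=\Theta(n^2)$. For long tables we do not know the exponent of $\sup_t\sigma(n,n,t)$, which lies between $2+c$ and $5/2$.
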